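# Attitude Tracking for Nonspherical Rigid Bodies of Unknown Inertia Using a Biased Gyro and Two Vector Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive attitude controllers for a rigid body with unknown inertia and constant gyro bias usually measure two noncollinear vectors at all times. This note shows that one sample of each is enough if the inertia matrix is not a multiple of the identity. In the absence of noise, three arbitrarily small and short torque pulses determine the inertia and the bias from the gyro signal alone. The tracking error then converges from every initial state at any prescribed exponential rate, with no prior parameter bounds and no excitation of the reference. For small noise and bounded problem data, an error bound is proved whose order is optimal among controllers with bounded angular velocity. Noise-free tracking is also obtained with one biased single-axis gyro of unknown orientation, provided that its axis is not a symmetry axis of the inertia. Neither symmetry condition can be dropped when the two samples are simultaneous.

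## I. Introduction

When the inertia matrix and the gyro bias are both unknown, their products appear in the equations of motion. Adaptive tracking controllers for this situation were given in [2], [3]. Espíndola and Tang [1, Theorem 4.8] reduced the adapted inertia parameters to six. Their theorem states almost global asymptotic convergence, assuming two noncollinear vectors measured at all times, a known bound on the bias, and gain conditions involving the inertia. Hybrid feedback gives global results when the attitude is measured and the inertia is known [4], [5].

Several works ask for less attitude information. A single vector is used for control in [6] and for bias estimation in [7], [8]. Observers with scalar and with intermittent measurements are designed in [9] and [10]. For an *unbiased* gyro, two noncollinear directions, possibly seen at different instants, are necessary and sufficient to determine the attitude [11]. Whenever these works estimate a bias, they compare the gyro with a stream of attitude-dependent measurements. A vehicle model can also aid an inertial navigation filter [12], and commanded motions can identify the inertia [13]. To the author's knowledge, no global tracking theorem is available with unknown inertia, unknown bias, and only finitely many vector samples.

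Such a theorem is proved in this note. Its basis is that the gyroscopic torque of a nonspherical body changes under every constant shift of the angular velocity, so Euler's equation reveals the bias. In Section III, the inertia and the bias are recovered in finite time without vector measurements, from a three-axis gyro and then from a single-axis gyro. In Section IV, these estimates and two vector samples give global exponential convergence in the noise-free case, and error bounds under small noise. Section V shows that the sensing and symmetry assumptions are necessary, that some probing is unavoidable in general, and that the three-axis noise bound has the optimal order. Section VI concludes, and the appendices prove two lemmas.

## II. Preliminaries

### A. Notations

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. The standard basis of $\mathbb R^3$ is $\iota_1,\iota_2,\iota_3$, its unit sphere is $\mathcal S^2$, and $S(u)v=u\times v$. For symmetric $N$, put $\Delta(N):=\lambda_{\max}(N)-\lambda_{\min}(N)$. Positive constants $c,C$ may change from line to line.

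### B. Rotational Kinematics and Dynamics

The attitude $R\in SO(3)$ and the body angular velocity $\omega$ satisfy
$$\dot R=RS(\omega),\qquad M\dot\omega=S(M\omega)\omega+\tau+d. \tag{1}$$
Here $M=M^T>0$ is constant and unknown, $\tau$ is the control torque, and $d$ is a disturbance. Write $\Delta:=\Delta(M)$. The norm $\|M\omega\|$ changes at rate at most $\|\tau+d\|$, so bounded torques cause no finite escape. The reference satisfies $\dot R_d=R_dS(\omega_d)$, with $\omega_d$ continuously differentiable.

### C. Measurements

The gyro is either a three-axis or a single-axis instrument:
$$\omega_g=\omega+b+n, \tag{2}$$
$$y=a^T\omega+b_a+n_a. \tag{3}$$
The biases $b\in\mathbb R^3$, $b_a\in\mathbb R$ and the axis $a\in\mathcal S^2$ are constant and unknown.

A *sighting* is a measurement $v\in\mathcal S^2$ of $R(t)^Tr$ at one instant, where $r\in\mathcal S^2$ is known. A *fix* is a pair of sightings $(t',r',v')$, $(t'',r'',v'')$ with $t'\le t''$ and $r'\times r''\ne0$. It is completed at time $t''$. Finitely many fixes are used in any bounded interval.

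The *noise level* $\nu\in[0,1]$ bounds the measurable signals $\|d\|$, $\|n\|$, $|n_a|$ and every sighting error $\|v-R^Tr\|$. The theorems of [1] concern $\nu=0$.

- **Assumption A1:** There is at least one fix. The first is completed at some time $t_1\ge0$.
- **Assumption A2** (for (2)): The body is nonspherical, that is, $\Delta>0$.
- **Assumption A3** (for (3)): The axis $a$ is not a symmetry axis, that is, $M$ is not of the form $m_1I_3+m_2aa^T$.

The noise estimates are uniform over a *bounded class* of problems. In such a class, $M$ lies in a compact set of positive definite matrices; the bias, $\omega(0)$, $\omega_d$ and $\dot\omega_d$ have a common bound; and $\|r'\times r''\|$ has a common positive lower bound. For (3), the pair $(M,a)$ also lies in a compact set on which A3 holds. The controllers do not know the class.

## III. Gyro Bias and Inertia Estimator

Fix any duration $T\in(0,1]$ and any torque amplitude $\epsilon\in(0,1]$.

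### A. Three-Axis Gyro

During the calibration window $[0,T]$, apply
$$\tau(t)=\begin{cases}0,&0\le t<T/4,\\ \epsilon\,\iota_k,&kT/4\le t<(k+1)T/4,\quad k=1,2,3.\end{cases} \tag{4}$$
For $\nu=0$, substituting $\omega=\omega_g-b$ into (1) gives
$$M\dot\omega_g+S(\omega_g)M\omega_g+\mathcal L(M,b)\,\omega_g+S(b)Mb=\tau, \tag{5}$$
where $\mathcal L(N,\beta):=S(N\beta)-S(\beta)N$.

**Lemma 3.1 (The linear term determines the bias).** For symmetric $N$ and $\beta\in\mathbb R^3$,
$$\|\mathcal L(N,\beta)\|_F\ge\Delta(N)\|\beta\|/\sqrt2 .$$

*Proof:* A rotation of coordinates conjugates $\mathcal L$, so assume $N=\operatorname{diag}(m_1,m_2,m_3)$. The diagonal of $\mathcal L(N,\beta)$ vanishes. For distinct $i,j,k$, its $(i,j)$ entry is $\pm\beta_k(m_k-m_j)$. Hence
$$\|\mathcal L(N,\beta)\|_F^2=\sum_k\beta_k^2\sum_j(m_k-m_j)^2 .$$
In each inner sum, the largest and smallest $m_j$ together contribute at least $\Delta(N)^2/2$. $\square$

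Identify a triple $(N,L,\ell)$, with $N$ symmetric, $L\in\mathbb R^{3\times3}$ and $\ell\in\mathbb R^3$, with a vector of $\mathbb R^{18}$. Define the regressor $\Psi(t)\in\mathbb R^{3\times18}$ by
$$\Psi(t)(N,L,\ell):=N\big(\omega_g(t)-\omega_g(0)\big)+\int_0^t\big(S(\omega_g)N\omega_g+L\omega_g+\ell\big)\,ds .$$
Let $G:=\int_0^T\Psi^T\Psi\,dt$. The estimates solve two linear least-squares problems:
$$(\hat M,\hat L,\hat\ell):=G^{-1}\int_0^T\Psi^T(t)\int_0^t\tau(s)\,ds\,dt, \tag{6}$$
$$\hat b:=\arg\min_\beta\|\hat L-\mathcal L(\hat M,\beta)\|_F,\qquad \hat\omega:=\omega_g-\hat b. \tag{7}$$
Finite-time estimation by inverting a Gramian is standard [14]. What must be shown is that (4) makes $G$ invertible for every body and every initial spin.

**Theorem 3.2 (Finite-time estimation without vector measurements).**

(i) If $\nu=0$, then $G>0$ and $\hat M=M$ for all $M$, $b$ and $\omega(0)$. Under A2, also $\hat b=b$.

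(ii) For each bounded class there are $c,C>0$, depending only on the class, $T$ and $\epsilon$, such that A2 and $\nu\le c\Delta$ imply
$$\|\hat M-M\|\le C\nu,\qquad\|\hat b-b\|\le C\nu/\Delta .$$

*Proof:* (i) Suppose that $\Psi(t)(N,L,\ell)=0$ on $[0,T]$. Away from the three switching times,
$$N\dot\omega_g+S(\omega_g)N\omega_g+L\omega_g+\ell=0 .$$
At these times $\omega_g$ is continuous, while $\dot\omega_g$ jumps by
$$\epsilon M^{-1}\iota_1,\qquad \epsilon M^{-1}(\iota_2-\iota_1),\qquad \epsilon M^{-1}(\iota_3-\iota_2). \tag{8}$$
These vectors form a basis and are annihilated by $N$, so $N=0$. Differentiating $L\omega_g+\ell=0$ and using (8) again gives $L=0$, and then $\ell=0$. Thus $G>0$.

By (5), $\vartheta:=(M,\mathcal L(M,b),S(b)Mb)$ satisfies $\Psi(t)\vartheta=\int_0^t\tau\,ds$. Therefore (6) returns $\vartheta$. Under A2, Lemma 3.1 makes $b$ the unique minimizer in (7).

(ii) Mark with $\circ$ the noise-free quantities for the same $(M,b,\omega(0))$. Gronwall's inequality gives $\|\omega_g-\omega_g^\circ\|\le C\nu$, hence $\|\Psi-\Psi^\circ\|\le C\nu$, on $[0,T]$. The matrix $G^\circ$ is continuous in $(M,b,\omega(0))$ and is positive definite even for spherical $M$. By compactness, $\|G^{-1}\|\le C$ for small $\nu$, with no dependence on $\Delta$. Thus
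$$\|(\hat M,\hat L,\hat\ell)-\vartheta\|=\Big\|G^{-1}\int_0^T\Psi^T(\Psi^\circ-\Psi)\vartheta\,dt\Big\|\le C\nu .$$
For small $c$ this implies $\Delta(\hat M)\ge\Delta/2$. By (7), $\mathcal L(\hat M,\hat b-b)$ is an orthogonal projection of $\hat L-\mathcal L(\hat M,b)$, whose norm is at most $C\nu$. Lemma 3.1 finishes the proof. $\square$

### B. Single-Axis Gyro

Put $h:=M\omega$ and $A:=M^{-1}$. The unknown $\xi=(h,A,a,b_a)$ lies in the 12-dimensional manifold
$$\mathcal X:=\mathbb R^3\times\{A=A^T>0\}\times\mathcal S^2\times\mathbb R .$$
Let $\mathcal X_0$ be the open subset where A3 holds. Without noise, only $h$ evolves, and
$$\dot h=h\times Ah+\tau,\qquad y(\xi)=a^TAh+b_a. \tag{9}$$

A *block* consists of five constant torques $\tau_1,\dots,\tau_5$ held for durations $s_1,\dots,s_5$. It is thus a point $\pi\in\mathbb R^{20}$. Its flow $\phi_\pi$ is a diffeomorphism of $\mathcal X$ that preserves $\mathcal X_0$. It is analytic in $(\xi,\pi)\in\mathcal X\times\mathbb R^{20}$, with negative durations read as backward flow. The next lemma is proved in Appendix A.

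**Lemma 3.3 (Distinguishability).** Let $\xi\in\mathcal X_0$.

1) If $\xi'\in\mathcal X$ and $y(\phi_\pi\xi')=y(\phi_\pi\xi)$ for all $\pi$, then $\xi'=\xi$.
2) If a tangent vector $\delta\xi$ at $\xi$ satisfies $\mathrm d(y\circ\phi_\pi)\,\delta\xi=0$ for all $\pi$, then $\delta\xi=0$.

A *pattern* is a sequence of 25 blocks with durations in $(0,T/125)$ and torques of norm less than $\epsilon$. It is followed by zero torque until time $T$. The patterns form an open subset of $\mathbb R^{500}$.

Let $\bar y\in\mathbb R^{25}$ collect the gyro readings at the ends of the blocks, and let $\mathcal Y(\xi)$ be their noise-free values for the initial state $\xi$. Define $\hat\xi$ as any minimizer over $\xi'\in\mathcal X$ of
$$\|\mathcal Y(\xi')-\bar y\|+\nu\varrho(\xi'),\qquad \varrho(\xi):=\|h\|+\|A\|+\|A^{-1}\|+|b_a|. \tag{10}$$
This estimator uses the value of $\nu$. For $\nu>0$ a minimizer exists, because $\varrho$ has compact sublevel sets.

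**Theorem 3.4 (Estimation from one gyro axis).** Lebesgue almost every pattern has both of the following properties.

(i) If $\nu=0$, then $\hat\xi=\xi$ for every $\xi\in\mathcal X_0$.

(ii) For every compact $\mathcal K\subset\mathcal X_0$ there is $C$ such that $\|\hat\xi-\xi\|\le C\nu$ for all $\xi\in\mathcal K$.

*Proof:* The dimension count of Aeyels [15] and Sontag [16] is adapted to consecutive blocks, between which the state is not reset. Let $\mathcal Z$ be either
$$\{(\xi,\xi')\in\mathcal X_0\times\mathcal X:\xi'\ne\xi\}\quad\text{or}\quad\{(\xi,\delta\xi)\in T\mathcal X_0:\delta\xi\ne0\}.$$
Both manifolds have dimension 24 and are preserved by every block. For $\zeta\in\mathcal Z$, let $f_j(\zeta,\pi_1,\dots,\pi_j)$ be the $j$th component of $\mathcal Y(\xi')-\mathcal Y(\xi)$ or of $\mathrm d\mathcal Y\,\delta\xi$, respectively. Apply Lemma 3.3 after the first $j-1$ blocks. It shows that the analytic function $\pi_j\mapsto f_j$ is never identically zero.

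Consider a point of $\mathcal Z\times\mathbb R^{500}$ where all $f_j$ vanish. Each $f_j$ vanishes there to finite order in $\pi_j$. So some partial derivative $F_j$ of $f_j$ in $\pi_j$, possibly of order zero, vanishes at the point and has nonzero gradient in $\pi_j$. Since $F_j$ does not depend on later blocks, the 25 differentials $\mathrm dF_j$ are independent.

The set where these $F_j$ vanish with independent differentials is a manifold of dimension $24+500-25=499$. Its projection to $\mathbb R^{500}$ has measure zero, and there are countably many choices of the derivatives. Hence, for almost every pattern and every $\xi\in\mathcal X_0$, the equation $\mathcal Y(\xi')=\mathcal Y(\xi)$ has only the solution $\xi'=\xi$, and $\mathrm d\mathcal Y(\xi)$ is injective. This proves (i).

For (ii), Gronwall's inequality gives $\|\bar y-\mathcal Y(\xi)\|\le C_1\nu$ on $\mathcal K$. For $\nu>0$, comparing (10) at $\hat\xi$ and at $\xi$ yields
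$$\varrho(\hat\xi)\le C_1+\varrho(\xi),\qquad\|\mathcal Y(\hat\xi)-\mathcal Y(\xi)\|\le(2C_1+\varrho(\xi))\nu .$$
So $\hat\xi$ lies in a fixed compact set $\mathcal K'$. It remains to show that $\|\mathcal Y(\xi')-\mathcal Y(\xi)\|/\|\xi'-\xi\|$ is bounded below for distinct $\xi\in\mathcal K$, $\xi'\in\mathcal K'$. Suppose it tends to zero along a convergent sequence. The two limits coincide by uniqueness. The normalized differences then accumulate at a unit tangent vector in the kernel of $\mathrm d\mathcal Y$, a contradiction. $\square$

## IV. Attitude Control Design

### A. Control Objective and Error Variables

The objective is to drive $E:=\|R-R_d\|+\|\omega-\omega_d\|$ to zero. Let $e=[e_0,e_v^T]^T$ be a unit quaternion of $R_e:=RR_d^T$, and put
$$w:=R_d(\omega-\omega_d),\qquad p:=e_v/(1+e_0).$$
Then $\dot R_e=R_eS(w)$ and $\dot w=R_d(\dot\omega-\dot\omega_d+S(\omega_d)\omega)$. The modified Rodrigues parameters $p$ obey the standard equation [18]
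$$\dot p=B(p)w,\qquad B(p):=\tfrac14\big[(1-\|p\|^2)I_3+2S(p)+2pp^T\big].$$
Since $B^TB=\frac1{16}(1+\|p\|^2)^2I_3$ and $\|R-R_d\|=2\|e_v\|$,
$$E=\frac{4(\|p\|+\|\dot p\|)}{1+\|p\|^2}. \tag{11}$$

### B. Attitude Tracking Controller

Given $\hat M$ and $\hat\omega$, integrate
$$\dot\Phi=\Phi S(\hat\omega),\qquad\Phi(0)=I_3 .$$
The part on $[0,T]$ is computed at time $T$ from the stored data of the window.

For noncollinear unit vectors, let $F(u,v):=[\,u,\ m,\ u\times m\,]$ with $m=(u\times v)/\|u\times v\|$. This is the TRIAD frame [17]. From $t_*:=\max\{T,t_1\}$ on, use the latest completed fix to set
$$\hat R(t):=F(r',r'')\,F\big(\Phi(t')v',\Phi(t'')v''\big)^T\,\Phi(t). \tag{12}$$
Reducing the unknown attitude to a constant rotation in this way follows [11]. Let $g(t)$ be the supremum over $s\in[t_*,t]$ of the age $s-t'$ of the fix in use at time $s$.

Let $\hat e$ be the quaternion of $\hat RR_d^T$ chosen as follows. It starts with $\hat e_0(t_*)\ge0$ and is continuous between fixes. At a new fix it takes the sign nearest its previous value. Put $\hat p:=\hat e_v/(1+\hat e_0)$ and $\hat w:=R_d(\hat\omega-\omega_d)$. For a chosen rate $\lambda>0$ and $t\ge T$, the control law is
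$$\tau=S(\hat\omega)\hat M\hat\omega+\hat M\big(\dot\omega_d-S(\omega_d)\hat\omega+R_d^T\hat\alpha\big). \tag{13}$$
Here $\hat\alpha=-\lambda\hat w$ before $t_*$, and $\hat\alpha=\alpha(\hat p,\hat w)$ afterwards, with
$$\alpha(p,w):=-3\lambda w-B(p)^{-1}\big(\mathrm dB(p)[B(p)w]\,w+2\lambda^2p\big).$$
This is the feedback linearization used in [18]. The next lemma is proved in Appendix B.

**Lemma 4.1 (Tracking with estimated quantities).** Assume A1, and $\|\tau\|\le1$ on $[0,T]$.

1) If $\nu=0$, $\hat M=M$ and $\hat\omega=\omega$, then the solution exists for all time, $E\le(1+1/\lambda)E(T)$ on $[T,t_*]$, and
$$E(t)\le C_\lambda E(T)\,\mathrm e^{-\lambda(t-t_*)},\qquad t\ge t_*, \tag{14}$$
where $C_\lambda$ depends only on $\lambda$. All signals are bounded if $\omega_d$ and $\dot\omega_d$ are.

2) For each bounded class there are $\Omega,c,C>0$, depending only on the class and $\lambda$, with the following property. Let $\delta\ge\nu$, and suppose that $\|\hat M-M\|\le\delta$ and $\|\hat\omega-\omega\|\le\delta$ for as long as $\|\omega\|\le\Omega$ has held. Allow (13) to be replaced by torques of norm at most 1 during a total time of at most $\kappa$ in each unit interval. Put $\eta(t):=\kappa+\delta(1+g(t))$. Then
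$$E(t)\le C\big(\mathrm e^{-\lambda(t-t_*)}+\eta(t)\big)\quad\text{for all }t\ge t_*\text{ with }\eta(t)\le c. \tag{15}$$

**Theorem 4.2 (Global exponential tracking with two vector samples).** Let A1 and A2 hold. Choose any $\lambda>0$ and $T,\epsilon\in(0,1]$. The controller (4), (6), (7), (12), (13), in closed loop with (1) and (2), has the following properties.

(i) If $\nu=0$, then $\hat M=M$, $\hat b=b$, and (14) holds for every initial state, bias and reference. All signals are bounded if $\omega_d$ and $\dot\omega_d$ are.

(ii) For each bounded class there are $c,C>0$, depending only on the class and on $\lambda,T,\epsilon$, such that
$$E(t)\le C\Big(\mathrm e^{-\lambda(t-t_*)}+\frac{\nu\,(1+g(t))}{\Delta}\Big) \tag{16}$$
for all $t\ge t_*$ with $\nu(1+g(t))\le c\Delta$.

*Proof:* Item (i) follows from Theorem 3.2(i) and item 1) of Lemma 4.1. For (ii), note that $\hat\omega-\omega=n+b-\hat b$ for all $t\ge0$, and that $\Delta$ is bounded above on the class. By Theorem 3.2(ii), item 2) of Lemma 4.1 applies with $\delta=C\nu/\Delta$ and $\kappa=0$. $\square$

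With the measurements assumed in [1], spherical bodies are covered too.

**Corollary 4.3 (Arbitrary inertia).** Let $\nu=0$, let A1 hold, and suppose that one vector $v=R^Tr$, with $r$ constant, is measured throughout $[0,T]$. Define $\hat b$ instead by
$$\Big(\int_0^tS(v)\,ds\Big)\hat b=\int_0^tS(v)\omega_g\,ds-v(t)+v(0),\qquad t\in[0,T].$$
Then Theorem 4.2(i) holds without A2.

*Proof:* Since $\dot v=S(v)\omega$, the true bias is a solution. If two solutions differed by $\beta\ne0$, then $v$ would be parallel to $\beta$ throughout the window, hence constant. Then $\omega$ would also stay parallel to $\beta$, contradicting (8). So $\hat b=b$. Also $\hat M=M$ by Theorem 3.2(i), and Lemma 4.1 applies. $\square$

The pulses can be avoided near a sufficiently rich reference. Given any guess $M_0$, apply $\tau=M_0\dot\omega_d+S(\omega_d)M_0\omega_d$ on $[0,T]$. If the resulting $G$ is invertible, use (6) and (7). Otherwise, calibrate with the pulses on $[T,2T]$.

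**Corollary 4.4 (Exponential stability).** Let $\nu=0$ and let A1 and A2 hold. This variant retains Theorem 4.2(i), with $2T$ in place of $T$ if the pulses are used. Suppose also that the Gramian $G$ formed from $\omega_d$ in place of $\omega_g$ is invertible. Then, whenever $E(0)+\|M_0-M\|$ is small enough,
$$E(t)\le C\big(E(0)+\|M_0-M\|\big)\mathrm e^{-\lambda t},\qquad t\ge0 .$$
The constant and the neighborhood depend only on $M$, the reference, $\lambda$, $T$ and $t_1$.

*Proof:* The identity $\Psi\vartheta=\int_0^t\tau\,ds$ holds for any torque. So the estimates are exact whenever $G$ is invertible, and the proof of (14) does not involve the torque before the end of calibration.

By Gronwall's inequality, $E\le C(E(0)+\|M_0-M\|)$ on $[0,T]$. For small errors, the Gramian formed from $\omega$ is therefore invertible. Replacing $\omega$ by $\omega+b$ composes $\Psi$ with the linear bijection
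$$(N,L,\ell)\mapsto\big(N,\ L-\mathcal L(N,b),\ \ell+Lb+S(b)Nb\big).$$
Thus $G$ is invertible for every $b$, and no pulses are used. The bounds in item 1) of Lemma 4.1 finish the proof. $\square$

**Remark 4.5 (Comparison with reported controllers).** Theorem 4.2 replaces the two continuous vector signals of [1, Theorem 4.8] by two samples. It needs no bias bound and no gain inequalities. Convergence is global and exponential, and the parameters are recovered without persistent excitation.

There are costs. Unlike [1], the controller reconstructs the attitude, and its regression has 18 coefficients. The pulses disturb a body that starts on the reference, although $E\le E(0)+CT$ on $[0,T]$ over a bounded class. Taking $T$ or $\epsilon$ small worsens the noise constants.

### C. Tracking with a Single-Axis Gyro

Apply a pattern on $[0,T]$, and compute $\hat\xi$ from (10). Let $\hat h$ solve (9) from $\hat\xi$ under the applied torque. Use $\hat M:=\hat A^{-1}$ and $\hat\omega:=\hat A\hat h$ in (12) and (13).

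In the *repeated* version, the pattern replaces (13) on every window $[k,k+T]$, $k=1,2,\dots$. At time $k+T$, the model is replaced by the one estimated from that window, and $\Phi$ is continued without a jump.

**Theorem 4.6 (Single-axis controller).** Let A1 and A3 hold, and use a pattern with the properties in Theorem 3.4.

(i) If $\nu=0$, one calibration gives (14) for every initial state, bias and reference.

(ii) Over each bounded class, the repeated version satisfies (15) with
$$\eta(t)=T+C'\nu(1+g(t)).$$
The constants $c,C$ in (15) depend only on the class and $\lambda$, while $C'$ also depends on the pattern.

*Proof:* For (i), $\hat\xi=\xi$ by Theorem 3.4(i). Uniqueness of solutions of (9) gives $\hat\omega=\omega$, so item 1) of Lemma 4.1 applies.

For (ii), take $\Omega$ from Lemma 4.1. While $\|\omega\|\le\Omega$, every window starts in a fixed compact subset of $\mathcal X_0$. Each estimate then has error $O(\nu)$ by Theorem 3.4(ii). Each model is run for at most two time units, and the torque cancels in the equation for $\hat h-h$. For small $\nu$, Gronwall's inequality therefore bounds $\|\hat M-M\|$ and $\|\hat\omega-\omega\|$ by $C'\nu$. Enlarge $C'\ge1$ so that $\eta\le c$ forces $\nu$ to be this small. Item 2) of Lemma 4.1 now applies with $\delta=C'\nu$ and $\kappa=T$. $\square$

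**Remark 4.7 (The single-axis controller).** The minimization (10) is nonconvex, and no efficient algorithm for it is claimed. The controller in (i) relies on its model after calibration, so (i) is a solvability result. The repeated version restores gyro feedback and tolerates small noise, at the price of a residual error of order $T$.

## V. Necessity and Optimality

Here a *controller* is any causal deterministic rule that computes the torque from the measurements. It may know $M$, $a$ and the whole reference. It *succeeds* if, for $\nu=0$, it gives $E\to0$ for every initial state and bias.

**Theorem 5.1 (Limits of all controllers).**

(i) If all sighted directions $r$ are collinear, no controller succeeds.

(ii) Suppose that all sightings occur at one instant. If A2 fails for the gyro (2), or A3 fails for the gyro (3), no controller succeeds.

In (iii) and (iv), the gyro is (2), $R_d$ is constant, and all sightings occur at $t=0$.

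(iii) Every successful controller moves a body that starts at rest at $R_d$. Thus success is incompatible with Lyapunov stability for this reference.

(iv) Suppose that a controller has a noise-free run with $E\to0$ and $\|\omega\|\le\Omega$. Let $0<\nu\le\Delta$ and $\sigma:=\nu/(\Delta(\Omega+1))$. There is a second run with noise level $\nu$, with the same $M$ and $R(0)$, and with $\omega(0)$ and $b$ changed by vectors of norm $\sigma$, whose error $E'$ satisfies
$$\max\{E(t),E'(t)\}\ge\frac{\nu\,(1+t)}{8\Delta(\Omega+1)},\qquad t_0\le t\le1/\sigma .$$
The time $t_0$ depends only on the first run.

*Proof:* In each case, a second motion is constructed with the same torque and measurements as a given closed-loop run. It is then a closed-loop run as well.

(i) Take $R'=QR$ and $\omega'=\omega$, where $Q\ne I_3$ is a rotation about the common direction. The distance $\|R'-R\|$ is a positive constant, so the two runs cannot both converge.

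(ii) For (2) with $\Delta=0$, take $\omega'=\omega+\beta$ and $b'=b-\beta$, with $\beta\ne0$. For (3) with $a$ a symmetry axis, (1) gives $a^T\dot\omega=a^T\tau/(a^TMa)$. Take $\omega'(0)=\omega(0)+a$ and $b_a'=b_a-1$, so that $a^T(\omega'-\omega)\equiv1$. In both cases, choose $R'$ to agree with $R$ at the instant of the sightings. The measurements coincide, while the angular velocities stay apart.

(iii) If the body remained at rest, then $\tau=0$ almost everywhere. Let $\beta\neq0$ be an eigenvector of $M$. The steady spin $\omega'\equiv\beta$, with $R'(0)=R_d$ and $b'=b-\beta$, produces the same measurements and does not converge.

(iv) Choose $\|\beta\|=\sigma\le1$, and set $\omega'=\omega+\beta$, $b'=b-\beta$. This motion solves (1) with $d=\omega'\times M\omega'-\omega\times M\omega$. Subtracting a multiple of $I_3$ from $M$ leaves $d$ unchanged, and can reduce the norm of that matrix to $\Delta/2$. Hence
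$$\|d\|\le\tfrac12\Delta(2\sigma\Omega+\sigma^2)\le\nu .$$
The matrix $Z=R'R^T$ satisfies $\dot Z=ZS(R\beta)$ and $Z(0)=I_3$. So $\|Z-I_3\|\le\sigma t$, and
$$\|R'-R\|=\|Z-I_3\|\ge\Big\|\int_0^tR\beta\,ds\Big\|-\tfrac12\sigma^2t^2 .$$
Since $R\to R_d$, there is $t_0$ such that $\|t^{-1}\int_0^tR\,ds-R_d\|\le1/4$ for $t\ge t_0$. Thus $\|R'-R\|\ge\sigma t/4$ for $t_0\le t\le1/\sigma$. The triangle inequality gives $E+E'\ge\sigma+\sigma t/4$, which proves the claim. $\square$

In (iv), the age of the fix is $g(t)=t$. Therefore the term $\nu(1+g)/\Delta$ in (16) has the best possible order among successful controllers that obey a fixed bound on the angular velocity.

## VI. Conclusion

Given exact data and one simultaneous pair of noncollinear vector samples, global tracking with unknown inertia and a biased three-axis gyro is possible exactly when the body is nonspherical. With a biased single-axis gyro of unknown orientation, it is possible exactly when the gyro axis is not a symmetry axis of the inertia. In both cases any exponential rate can be assigned, and the constructions also accept samples taken at different times. Under small noise, the three-axis error bound has the optimal order in the noise level, the age of the fix and the spread of the principal moments. The optimal order for a single axis is not determined here.

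## Appendix A: Proof of Lemma 3.3

The Hessian of $h\mapsto u^T(h\times Ah)$ is the symmetric traceless matrix $H_u:=AS(u)-S(u)A$.

A symmetric matrix that commutes with $S(u)$, $u\ne0$, preserves $u^\perp$ and commutes there with a quarter turn. It therefore has the form $\gamma I_3+\gamma'uu^T$. If it commutes with $S(u)$ for two independent vectors $u$, it is a multiple of $I_3$.

Put $\mu:=Aa$, $H:=H_\mu$ and $u_i:=H\iota_i$. If $H=0$, then $A=\gamma I_3+\gamma'\mu\mu^T$. Then $a=A^{-1}\mu$ is parallel to $\mu$, contradicting A3. Since $H$ is symmetric, nonzero and traceless, its rank is at least two.

Let $D_0$ denote differentiation along $h\times Ah$, and let $D_i=\partial/\partial h_i$ for $i=1,2,3$. Write $D_\tau:=D_0+\sum_i(\iota_i^T\tau)D_i$. For $0\le j\le5$, differentiating $y\circ\phi_\pi$ once in each of $s_1,\dots,s_j$ at zero durations gives $D_{\tau_1}\cdots D_{\tau_j}y$. The coefficients of this polynomial in the torques are all words of length $j$ in $D_0,\dots,D_3$ applied to $y$. They include
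$$y,\qquad D_iy=\mu_i,\qquad D_iD_0y=(Hh)_i,\qquad D_jD_iD_0y=H_{ij},$$
$$D_jD_0D_iD_0y=(H_{u_i}h)_j,\qquad D_kD_jD_0D_iD_0y=(H_{u_i})_{jk}.$$
In item 1), all these functions agree at $\xi$ and $\xi'$. In item 2), their differentials annihilate $\delta\xi$.

1) The vectors $\mu$ and $u_i$ agree at the two points, and $A'-A$ commutes with every $S(u_i)$. As $\operatorname{rank}H\ge2$, it follows that $A'=A+\gamma I_3$. The function $\gamma\mapsto\|(A+\gamma I_3)^{-1}\mu\|$ is strictly decreasing while $A+\gamma I_3>0$. Since $\|a'\|=\|a\|=1$, this forces $\gamma=0$. Thus $A'=A$ and $a'=a$.

Now $z:=h'-h$ satisfies $Hz=0$, and $H_uz=0$ for every $u$ in the range of $H$. Suppose that $z\ne0$. That range is then $z^\perp$. Since
$$x^TH_uz=u^T(z\times Ax+x\times Az),$$
the vector $z\times Ax+x\times Az$ is parallel to $z$ for every $x$. Taking $x=z$ gives $z\times Az=0$, so $Az=\gamma_0z$ for some $\gamma_0$. Then $z\times(A-\gamma_0I_3)x$ is both parallel and orthogonal to $z$, so it vanishes. The symmetric matrix $A-\gamma_0I_3$ thus has range in the span of $z$ and annihilates $z$. It is therefore zero, contradicting A3. Hence $h'=h$, and equality of $y$ gives $b_a'=b_a$.

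2) Write $\delta\xi=(\delta h,\delta A,\delta a,\delta b_a)$. The variations of $\mu$ and $u_i$ vanish, so $\delta A$ commutes with every $S(u_i)$ and $\delta A=\gamma I_3$. The variation of $\mu$ gives $\delta a=-\gamma A^{-1}a$. Since $a^T\delta a=0$, it follows that $\gamma=0$ and $\delta a=0$. Now $\delta h$ satisfies the same equations as $z$ above, so $\delta h=0$. The variation of $y$ gives $\delta b_a=0$. $\square$

## Appendix B: Proof of Lemma 4.1

Put $Q:=R\Phi^T$. Then $\|\dot Q\|=\|\omega-\hat\omega\|$ and $\Phi R^Tr=Q^Tr$. Also, $F(Q^Tu,Q^Tv)=Q^TF(u,v)$.

1) Here $Q$ is constant, so (12) gives $\hat R=R$, and (13) gives $\dot w=\hat\alpha$. On $[T,t_*]$, one has $\dot w=-\lambda w$ and $\|\dot R_e\|=\|w\|$. Hence $E\le(1+1/\lambda)E(T)$ there. After $t_*$,
$$\ddot p+3\lambda\dot p+2\lambda^2p=0 .$$
The characteristic roots are $-\lambda$ and $-2\lambda$. Thus $p$ stays finite, the solution exists for all time, and for some $c_\lambda\ge1$,
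$$\|p(t)\|+\|\dot p(t)\|\le c_\lambda\mathrm e^{-\lambda(t-t_*)}\big(\|p(t_*)\|+\|\dot p(t_*)\|\big).$$
Since $\|p(t_*)\|\le1$, (11) gives (14) with $C_\lambda=2c_\lambda(1+1/\lambda)$. Boundedness of the torque follows from (13).

2) Choose $W$ so that $\|w\|\le W-1$ on $[0,T]$ throughout the class. It can be chosen independently of $T$ and of the calibration torque, because $T\le1$ and $\|\tau+d\|\le2$. Put $P:=2c_\lambda(1+W)+1$, and let $\Omega$ be $4P$ plus the bound on $\|\omega_d\|$.

Fix $\bar t\ge t_*$ with $\eta:=\eta(\bar t)\le c$. Work on the largest initial part of $[T,\bar t]$ on which
$$\|w\|\le W\ \text{ before }t_*,\qquad\|p\|+\|\dot p\|\le P\ \text{ from }t_*\text{ on}. \tag{17}$$
There $\|\omega\|\le\Omega$, so $\|\dot Q\|\le\delta$. For $t\ge t_*$, the vectors $\Phi(t')v'$ and $\Phi(t'')v''$ lie within $\nu+\delta g(t)\le\eta$ of $Q(t)^Tr'$ and $Q(t)^Tr''$. The map $F$ is Lipschitz on pairs bounded away from collinearity. For small $c$, (12) is therefore well defined and $\|\hat R-R\|\le C\eta$.

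Consequently, one of $\|\hat e-e\|$ and $\|\hat e+e\|$ is at most $C\eta$. Choose the continuous quaternion $e$ so that the first alternative holds at $t_*$. For small $c$, continuity and the nearest-sign rule preserve it. Since $1+e_0=2/(1+\|p\|^2)$ is bounded below by (17), it follows that $\|\hat p-p\|\le C\eta$.

Define $\rho:=\dot w+\lambda w$ before $t_*$, and $\rho:=\ddot p+3\lambda\dot p+2\lambda^2p$ afterwards. The law (13) is smooth in the estimates, and it gives $\rho=0$ when they are exact and $d=0$. Hence $\|\rho\|\le C\eta$ while (13) is applied, and $\|\rho\|\le C$ otherwise. The integral of $\|\rho\|$ over any interval of length at most one is thus at most $C\eta$.

For small $c$, variation of constants gives $\|w\|\le W-1+C\eta<W$ up to $t_*$. At $t_*$, the bounds $\hat e_0\ge0$ and $\|\hat e-e\|\le C\eta$ give $\|p\|\le2$, and hence $\|\dot p\|\le2W$. A second application yields
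$$\|p\|+\|\dot p\|\le(P-1)\mathrm e^{-\lambda(t-t_*)}+C\eta<P .$$
The bounds (17) are never attained, so the solution and these estimates extend to $\bar t$. Equation (11) gives (15). $\square$
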